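# Correlate and Conquer: how dependent sources set the sample complexity of Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent component analysis (ICA) learns Gabor filters from natural images, yet theory suggests that efficient algorithms need $n\gtrsim D^2$ samples to find a single non-Gaussian direction in $D$ dimensions. A recent explanation places such a direction in a principal subspace of fixed dimension. This accounts for finitely many filters, while images have of order $D$. We show that the quadratic barrier falls when the sources have correlated variances, as the filter responses of images do. First, if the variances form a scale-invariant field, unmodified FastICA recovers a source from $O(D\log^2D)$ samples, for every invertible mixing matrix and without dimension reduction. Second, even with short-range correlations, one filter in the principal subspace is enough to recover all $D$ filters from $O(D)$ samples. Finally, we determine the sample complexity of a cascade model whose variance correlations decay with exponent $\eta\in(0,1)$. Up to logarithms it is $D^{2/(2-\eta)}$: above this threshold a polynomial-time algorithm finds every filter, and below it no low-degree polynomial finds even one. Within this family, quasi-linear sample complexity therefore occurs exactly at scale invariance, $\eta=0$.

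## 1. Introduction

ICA searches for projections of the data that are as non-Gaussian as possible [12]. On image patches it returns localised, oriented filters like those in the first layer of a convolutional network, which makes it a useful model of feature learning. In high dimensions the search is expensive. For independent sources, low-degree algorithms require about $D^2$ samples [3], and the large-batch analysis of FastICA gives $D^4$ [21].

The paper *Reduce and Conquer* [1] proposed a way out. If a non-Gaussian direction lies in the span of finitely many leading principal components, then principal component analysis (PCA) followed by ICA recovers it from essentially linearly many samples. Other known speed-ups also rely on a helpful covariance [4, 8, 18, 22]. Alternatively, they require very sparse sources [7], or observed environments across which the source variances change [6].

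A subspace of fixed dimension cannot hold a basis of Gabor filters, so three questions remain. Can *all* $D$ filters be learnt at linear sample complexity? Is help from the covariance needed at all? And which property of the data sets the exponent?

We find the answers in a known failure of the ICA model. Filter responses to images are uncorrelated, but their *energies* are correlated [11, 26], and the local variance of an image itself shows approximate scale invariance [23]. In fixed dimension, ICA is known to tolerate such dependence [13]. We show that in high dimensions the dependence can make ICA tractable.

**Main contributions** For sources with dependent variances, we ...

- ...prove that the empirical ICA loss has no spurious local maxima, and that FastICA succeeds, with $O(D\log^2D)$ samples when the variances are scale-invariant (Section 3);
- ...show that one filter in a finite principal subspace unlocks the whole basis with $O(D)$ samples (Section 4);
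- ...establish the threshold $D^{2/(2-\eta)}$ for variance correlations with decay exponent $\eta$, through an algorithm and a matching low-degree lower bound (Section 5).

## 2. Background: dependent variances and the FastICA algorithm

**Definition of the variance-field model** We observe $n$ independent copies $x^\mu$ of

$$x=As,\qquad s_i=\sqrt{V_i}\,g_i,\qquad i=1,\dots,D. \tag{1}$$

The matrix $A$ is invertible and unknown, and $g\sim\mathcal N(0,I)$ is independent of the *variance field* $V$. The $V_i$ take values in $[0,V_{\max}]$ and share one marginal law with mean 1. They may depend on each other arbitrarily, and they are not observed. This is a bounded version of the Gaussian scale mixtures used to model wavelet coefficients [26]. We write

$$C=\operatorname{Cov}(V),\qquad \Delta_{ij}=\mathbb E(V_i-V_j)^2 .$$

For $i\ne j$, the entry $C_{ij}$ is the covariance of the energies $s_i^2$ and $s_j^2$.

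The field is *associated* if any two coordinatewise increasing functions of $V$ have non-negative covariance. This holds when the $V_i$ are increasing functions of independent variables, or of non-negatively correlated Gaussians [19].

**The algorithm** We whiten the inputs, $z^\mu=\hat\Sigma^{-1/2}x^\mu$ with $\hat\Sigma=\hat{\mathbb E}\,xx^\top$, where $\hat{\mathbb E}$ is the sample average. We then maximise $\hat{\mathcal L}(w)=\hat{\mathbb E}\,G(w\cdot z)$ over unit vectors. The contrast is either of the standard choices $G(u)=e^{-u^2/2}$ and $G(u)=-\log\cosh u$. FastICA iterates

$$\tilde w=\hat{\mathbb E}[z\,G'(w\cdot z)]-\hat{\mathbb E}[G''(w\cdot z)]\,w,\qquad w\leftarrow\tilde w/\|\tilde w\|. \tag{2}$$

The same $n$ samples are used for whitening and for every iteration.

A filter $u$ *recovers $s_i$ to accuracy $\epsilon$* if $\min_\pm\mathbb E(u\cdot x\pm s_i)^2\le\epsilon^2$ on a fresh input. A weight vector $w$ stands for the filter $\hat\Sigma^{-1/2}w$. Throughout, $c$ and $K$ are positive constants independent of $D$, $n$ and $A$. Algorithms other than FastICA may use the scalar parameters of the model.

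## 3. FastICA provably recovers a source at quasi-linear sample complexity when the variances are scale-invariant

Given $V$, the projection $w\cdot s$ is Gaussian with variance $p\cdot V$, where $p_i=w_i^2$. The loss therefore sees only the *energy profile* $p$. An algorithm makes progress by moving energy between two groups of sources whose average variances fluctuate differently. We measure this by the *splitting constant*

$$\delta=\inf_p\ \max_h\ \frac{\operatorname{Var}\big(\sum_ip_ih_iV_i\big)}{(1-\max_ip_i)^2}. \tag{3}$$

Here $p$ ranges over probability vectors other than point masses, and $h\in[-1,1]^D$ satisfies $p\cdot h=0$.

**Theorem 1** *Let $\delta>0$. There is $K$, depending only on $V_{\max}$, such that for $n\ge KD/\delta^2$ the following hold with probability at least $1-Ke^{-D}$, with accuracy $K\sqrt{D/n}/\delta$.*

1. *Every local maximum of $\hat{\mathcal L}$ recovers a source, and every source is recovered by a local maximum.*
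2. *An ascent method using gradients and Hessians recovers a source from any starting point in $O((n/D)^{3/2})$ steps.*
3. *If $V$ is associated, FastICA converges from almost every starting point, and its limit recovers a source.*

For independent sources, uniform $p$ gives $\delta\lesssim1/D$, because the average variance of a large group hardly fluctuates. In a scale-invariant field, groups of every size fluctuate by about the same amount.

To make this precise, place the sources on the torus $\mathbb Z_N^2$, with $D=N^2$. We call a stationary field *scale-invariant with amplitude $\beta$* if two conditions hold:

- its power spectrum, the eigenvalue of $C$ at frequency $k\in(-\pi,\pi]^2$, is at least $\beta/|k|^2$ for $k\neq0$;
- $\Delta_{ij}=O(\beta)$ for neighbouring sites.

Both follow if the spectrum is of order $\beta/|k|^2$. The natural amplitude for a bounded field is $\beta\asymp1/\log D$. An associated example is $V_i=1+\tanh\varphi_i$, with $\varphi$ a Gaussian free field of unit variance (Appendix A.5).

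**Corollary 2** *A scale-invariant field has $\delta\gtrsim\beta$. For $\beta\asymp1/\log D$, Theorem 1 therefore applies once $n\ge KD\log^2D$.*

The matrix $A$ may be orthogonal here, in which case PCA carries no information.

## 4. One filter in the principal subspace unlocks all the others at linear sample complexity

Suppose that we know one source $s_i$. Weighting the inputs by $s_i^2$ raises the variance of the sources whose energy is correlated with it. These sources span a small principal subspace of the *weighted* covariance, so we can reduce and conquer again.

Draw an arrow $i\to j$ if at most $d$ indices $l$ satisfy $\Delta_{il}<\Delta_{ij}+\gamma$. For $\gamma\le1$, we call the sources *$(d,\gamma)$-connected* if this graph is strongly connected and $\Delta_{ij}\ge\gamma$ for all $i\ne j$. Short-range dependence suffices. For example, $V_i=1+(\xi_i+\xi_{i+1})/2$ on a ring, with independent signs $\xi_i$, is $(3,\frac12)$-connected.

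**Theorem 3** *Each statement holds with probability at least $1-Ke^{-D}$.*

1. *Let the sources be $(d,\gamma)$-connected. Suppose that some row of $A^{-1}$ lies in the span of the $d$ leading principal components, and that the eigenvalues of $AA^\top$ satisfy $\sigma_{d+1}\le(1-\rho)\sigma_d$. If $n\ge KD/(\gamma^5\rho^2)$, an algorithm running in time $(K/\gamma)^d\operatorname{poly}(n)$ recovers all $D$ sources to accuracy $K\sqrt{D/n}/\gamma$.*
2. *Let the field be scale-invariant and $A$ be any invertible matrix. If $n\ge KD/\beta^5$, a polynomial-time algorithm recovers all $D$ sources to accuracy $K\sqrt{D/n}/\beta$.*

For fixed $d$, $\gamma$ and $\rho$, the first bound is linear in $D$, with no logarithm. Errors do not accumulate, even along chains of length $D$.

## 5. Correlations that decay with exponent $\eta$ give sample complexity $D^{2/(2-\eta)}$

We now remove all help from the covariance and ask how much dependence is needed.

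**Definition of the cascade model** Let $D=2^J$. For $\ell=0,\dots,J$, partition the sources into dyadic blocks of size $2^\ell$, and let $B_\ell(i)$ be the block containing $i$. In each sample, every block carries an independent uniform sign $\xi_B$. We set

$$V_i=1+\sum_{\ell=0}^Ja_\ell\,\xi_{B_\ell(i)},\qquad a_\ell\ge0,\qquad\sum_\ell a_\ell=\tfrac12 . \tag{4}$$

The inputs are $x=Os$, where $O$ is a Haar-distributed orthogonal matrix with columns $o_i$.

The *$\eta$-cascade* has $a_\ell\propto2^{-\eta\ell/2}$. For $\eta>0$, this gives $C_{ij}\asymp b^{-\eta}$, where $b$ is the size of the smallest block containing $i$ and $j$. At $\eta=0$ all scales contribute equally. Define

$$n_*=\min_\ell\ \max\Big\{\frac{D}{a_\ell^2},\ \frac{D^2}{4^\ell a_\ell^4}\Big\}. \tag{5}$$

For $0<\eta\le1$, the two terms cross at $2^\ell\asymp D^{1/(2-\eta)}$, and $n_*\asymp D^{2/(2-\eta)}$.

**Theorem 4 (Lower bound)** *Take any amplitudes in (4). Let $\hat w\in\mathbb R^D$ be a polynomial of degree at most $k$ in the $n$ inputs, where $1\le k\le\sqrt{D/32}$. Then*

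$$\mathbb E\sum_{i=1}^D(o_i\cdot\hat w)^4\le\Big(\frac3D+2(8k)^{13}J\sqrt{\frac n{n_*}}\Big)\big(\mathbb E\|\hat w\|^8\big)^{1/2}.$$

A unit vector close to any one filter makes the sum close to 1. The theorem excludes this for polylogarithmic degree when $n$ is a sufficiently large polylogarithmic factor below $n_*$.

**Theorem 5 (Matching algorithm)** *Fix $\eta\in(0,1)$. In the $\eta$-cascade, for every orthogonal $O$, a polynomial-time algorithm recovers all $D$ sources to accuracy $o(1)$, with probability $1-o(1)$, from $D^{2/(2-\eta)}\log^KD$ samples.*

The algorithm applies the idea of [1] one layer higher, to the matrices $xx^\top$. Its two stages explain the two terms in (5).

**Step 1: finding the block energies** The energies of blocks of size $2^\ell$ span a principal subspace of $xx^\top$, with eigenvalues at least $2^\ell a_\ell^2$. This subspace emerges from the noise when $2^\ell a_\ell^2\gg D/\sqrt n$, which favours large blocks.

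**Step 2: projecting down** Weighting the inputs by the energy of a block reveals the span of its filters when $a_\ell\gg\sqrt{D/n}$, which favours small blocks. At the threshold, both conditions hold for blocks of dimension $d\approx\sqrt n$. A problem of that dimension can be solved at the usual quadratic cost.

In the cascade, $\delta\ge\min_\ell a_\ell^2/64$ (Appendix A.5). FastICA therefore succeeds with $O(D\log^4D)$ samples at $\eta=0$, whereas for every $\eta\in(0,1]$ low-degree algorithms need a power of $D$ greater than one. This obstruction is purely computational. For $\eta>0$, Lemmas 6 and 7 show that the global maximiser of $\hat{\mathcal L}$ recovers a source from $O(D)$ samples.

## 6. Concluding perspectives

We have shown that the sample complexity of ICA moves continuously from quadratic to linear as the energy correlations of the sources become long-ranged. The principal subspace of [1] keeps an important role: when correlations are short-ranged, it supplies the one filter from which the others follow. This extends to $D$ directions the observation that correlated latent variables accelerate learning [4].

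Our proofs build on several earlier ideas. Theorem 1 uses convexity in the squared weights [5], strict saddles [9, 14], uniform convergence of landscapes [17] and monotonicity of fixed-point ICA [20]. Theorem 5 uses the noisy power method [10] and random tensor contractions [15]. Theorem 4 combines the estimation bound of [24] with the Jucys–Murphy expansion of Haar integrals [16, 27].

Some limitations remain. The variances are bounded, so heavy-tailed cascades are not covered. The lower bound concerns low-degree polynomials, not all efficient algorithms. We do not bound the number of FastICA iterations, and we report no experiments. FastICA fails on ImageNet patches at $n=2D$ [1]. Our results suggest testing whether it succeeds when $n/D$ grows only polylogarithmically.

## Appendix A. Analysis of the ICA landscape

### A.1. Notation

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants. We write $\|\cdot\|$ for the Euclidean or operator norm, $\odot$ for the entrywise product, and grad and Hess for derivatives on the sphere.

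Let $\hat S=\hat{\mathbb E}\,ss^\top$. The matrix $R=\hat\Sigma^{-1/2}A\hat S^{1/2}$ is orthogonal, and $z=R\hat S^{-1/2}s$. After rotating the whitened space, we may assume $z=\hat S^{-1/2}s$.

For a unit vector $w$, put $p=w\odot w$ and $t=1-\max_ip_i$. Let $\gamma$ be any positive lower bound on $\min_{i\ne j}\Delta_{ij}$. Taking $p=(e_i+e_j)/2$ in (3) shows that $\gamma=\delta$ is allowed.

With $\Phi(v)=\mathbb E\,G(\sqrt v\,g_1)$, the population loss is

$$\mathcal L(w)=\mathbb E\,G(w\cdot s)=f(p),\qquad f(p)=\mathbb E\,\Phi(p\cdot V).$$

The function $u\mapsto G(\sqrt u)$ has a positive second derivative. For the second contrast, this follows from $\cosh\sqrt u=\prod_{j\ge0}\big(1+u/((j+\frac12)\pi)^2\big)$. Hence $0<\phi_-\le\Phi''\le\phi_+$ on $[0,V_{\max}]$, and $f$ is convex. We set

$$t_0=\frac{\phi_-}{4\phi_+},\qquad \mathcal L^*=\mathbb E\,\Phi(V_1),\qquad m_i=\mathbb E[V_i\Phi'(p\cdot V)],\qquad\bar m=p\cdot m .$$

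### A.2. The landscape concentrates at linear sample complexity

**Lemma 6** *Let $n\ge KD$, and let $\psi$ be bounded and Lipschitz with constants $O(1)$. With probability $1-O(e^{-D})$, uniformly over $\|w\|\le1$, the quantities*

$$\|\hat S^{-1/2}-I\|,\qquad\big\|\hat{\mathbb E}[\psi(w\cdot z)zz^\top]-\mathbb E[\psi(w\cdot s)ss^\top]\big\|,\qquad\big|\hat{\mathbb E}\,\psi(w\cdot z)-\mathbb E\,\psi(w\cdot s)\big|$$

*are at most $\varepsilon:=K\sqrt{D/n}$.*

**Proof** For a fixed unit vector $u$, let $Z_u=\sup_{\|w\|\le2}|(\hat{\mathbb E}-\mathbb E)[\psi(w\cdot s)(u\cdot s)^2]|$. Symmetrisation and the contraction principle give, with independent signs,

$$\mathbb EZ_u\lesssim n^{-1/2}+n^{-1}\,\mathbb E\Big\|\sum_\mu\pm(u\cdot s^\mu)^2s^\mu\Big\|\lesssim\sqrt{D/n}.$$

The $\mu$-th Doob martingale increment of $Z_u$ is bounded by $\|\psi\|_\infty((u\cdot s^\mu)^2+1)/n$. This bound is sub-exponential and independent of the earlier samples. By Bernstein's inequality, $Z_u\lesssim\sqrt{D/n}$ with probability $1-e^{-4D}$.

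A union bound over a $\frac14$-net of $9^D$ vectors $u$ gives the matrix estimate with $s$ in place of $z$. The scalar estimate is proved in the same way, and $\psi=1$ controls $\hat S$. Finally, substitute $\hat S^{-1/2}w$ for $w$ and conjugate by $\hat S^{-1/2}$. This costs $O(\sqrt{D/n})$, since the population quantities are bounded and Lipschitz in $w$. ■

We work on this event with $\psi=G''$. The Hessians of $\hat{\mathcal L}$ and $\mathcal L$ then differ by at most $\varepsilon$ on the unit ball. So do their gradients and values, which agree at the origin. Their spherical Hessians differ by at most $2\varepsilon$.

### A.3. All local maxima are filters

**Lemma 7** *For every unit vector $w$:*

*(a) some $v\perp w$ with $\|v\|\le1$ has $\operatorname{Hess}\mathcal L[v,v]\ge4\phi_-\delta t^2-\|\operatorname{grad}\mathcal L\|$;*

*(b) if $t\le t_0$, then $\|\operatorname{grad}\mathcal L\|\ge\phi_-\gamma\sqrt t/3$;*

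*(c) $\phi_-\gamma t/4\le\mathcal L^*-\mathcal L(w)\lesssim t$.*

**Proof** We may assume $t>0$. Differentiation gives $\|\operatorname{grad}\mathcal L\|^2=4\sum_jp_j(m_j-\bar m)^2$ and, for $v\perp w$,

$$\operatorname{Hess}\mathcal L[v,v]=2\sum_jv_j^2(m_j-\bar m)+4\,\mathbb E\Big[\Phi''(p\cdot V)\Big(\sum_jw_jv_jV_j\Big)^2\Big].$$

(a) Take $v=h\odot w$, with $h$ optimal in (3). The second term is at least $4\phi_-\delta t^2$. The first is at least $-2\sum_jp_j|m_j-\bar m|\ge-\|\operatorname{grad}\mathcal L\|$.

(b) Write $p=(1-t)e_i+tq$ with $q_i=0$. Let $F(\tau)=f((1-\tau)e_i+\tau q)$ and $\bar\Delta=\sum_jq_j\Delta_{ij}\ge\gamma$. Since $\mathbb E\Phi(V_j)=\mathbb E\Phi(V_i)$, strong convexity gives

$$\mathbb E[\Phi'(V_i)(V_j-V_i)]\le-\phi_-\Delta_{ij}/2 .$$

Thus $F'(0)\le-\phi_-\bar\Delta/2$. Jensen's inequality gives $F''\le\phi_+\bar\Delta$, so $F'(t)\le-\phi_-\gamma/4$. Now $F'(t)=q\cdot m-m_i$, and therefore $\sum_jp_j(m_j-\bar m)^2\ge t(1-t)F'(t)^2$. The claim follows because $t\le\frac14$.

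(c) By strong convexity,

$$\mathcal L^*-f(p)=\mathbb E\Big[\sum_jp_j\Phi(V_j)-\Phi(p\cdot V)\Big]\ge\frac{\phi_-}4\sum_{j,l}p_jp_l\Delta_{jl}\ge\frac{\phi_-\gamma t}4 .$$

The upper bound follows from $|p\cdot V-V_i|\le tV_{\max}$, where $p_i=1-t$. ■

Since $w$ is within $\sqrt{2t}$ of some $\pm e_i$, part (b) yields

$$t\le t_0\ \text{ and }\ \|\operatorname{grad}\hat{\mathcal L}(w)\|\le\varepsilon\quad\Longrightarrow\quad\min_{i,\pm}\|w\pm e_i\|\lesssim\varepsilon/\gamma. \tag{A.1}$$

Such a $w$ recovers $s_i$ to accuracy $O(\varepsilon/\gamma)$. The set $\{t\le t_0\}$ consists of well-separated caps around the points $\pm e_i$.

**Proof of Theorem 1, parts 1 and 2** We have $\varepsilon\le c\delta$, with $c$ as small as we wish. Suppose that $\|\operatorname{grad}\hat{\mathcal L}\|\le\varepsilon$ and $\operatorname{Hess}\hat{\mathcal L}\preceq6\varepsilon I$ at $w$. Lemma 7(a) gives $4\phi_-\delta t^2\le10\varepsilon$. Hence $t\le t_0$, and (A.1) applies. This covers every local maximum. Conversely, by Lemma 7(c), the maximum of $\hat{\mathcal L}$ over each cap is attained in its interior.

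Along a great circle, the second derivative of $\hat{\mathcal L}$ is within $2\varepsilon$ of a bounded, $O(1)$-Lipschitz function. If the gradient exceeds $\varepsilon$, a gradient step of length $c\varepsilon$ gains $\Omega(\varepsilon^2)$. If a Hessian eigenvalue exceeds $6\varepsilon$, a step of length $c\varepsilon$ along its eigenvector, with non-negative initial slope, gains $\Omega(\varepsilon^3)$. The loss is bounded, so after $O(\varepsilon^{-3})$ steps neither case applies. ■

### A.4. FastICA converges to a filter

**Proof of Theorem 1, part 3** Let $\sigma=\mathbb E\,G''(w\cdot s)=2\,\mathbb E\,\Phi'(p\cdot V)$, and let $\hat\sigma$ be its empirical version. The function $\Phi'(v)-\phi_-v$ is increasing, so association gives

$$m_i-\sigma/2=\operatorname{Cov}\big(V_i,\Phi'(p\cdot V)\big)\ge\phi_-(Cp)_i\ge0 .$$

All entries of $C$ are non-negative. Hence $p^\top Cp\ge\delta t^2$ by (3), and also $p^\top Cp\ge(1-t)^2C_{11}\ge(1-t)^2\delta/2$. So $p^\top Cp\ge\delta/8$, and

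$$r:=\|\tilde w\|\ge w\cdot\tilde w\ge\phi_-\delta/4-2\varepsilon\ge4\varepsilon .$$

The FastICA map $T$ is therefore real analytic on the whole sphere.

*Convergence.* Let $u=T(w)-w$. Convexity of $f$ gives $\mathcal L(w+u)-\mathcal L(w)-\nabla\mathcal L(w)\cdot u\ge\sum_im_iu_i^2$. Also $\nabla\hat{\mathcal L}(w)=rT(w)+\hat\sigma w$, so $\nabla\hat{\mathcal L}(w)\cdot u=(r-\hat\sigma)\|u\|^2/2$. Together with Lemma 6,

$$\hat{\mathcal L}(T(w))-\hat{\mathcal L}(w)\ge\Big(\frac r2-\varepsilon\Big)\|u\|^2\ge\frac r4\|u\|^2\ge\frac14\|\operatorname{grad}\hat{\mathcal L}(w)\|\,\|u\|.$$

For an analytic function, a bounded sequence whose gains satisfy the last bound, and vanish only when the step does, converges [2, Theorem 3.2]. The limit $w_*$ is a fixed point of $T$, and hence a critical point of $\hat{\mathcal L}$.

*Avoiding saddles.* At a fixed point, $dT=I+\operatorname{Hess}\hat{\mathcal L}/r$. Suppose that the Hessian at $w_*$ has a positive eigenvalue. Split the tangent space into the eigenspaces of $dT$ with modulus above 1, and the rest. Consider two orbits that stay in a small neighbourhood of $w_*$. Their difference cannot be larger in the first component than in the second, or it would grow exponentially. The points whose orbits stay in the neighbourhood thus lie on a Lipschitz graph of positive codimension, a null set. Countably many such neighbourhoods cover all these fixed points.

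It remains to show that preimages of null sets are null. A global minimum of $\hat{\mathcal L}$ is a fixed point with $dT\succeq I$. The analytic Jacobian of $T$ is therefore not identically zero, so it vanishes only on a null set. This gives the claim.

For almost every start, the limit thus has zero gradient and a negative semidefinite Hessian, and Appendix A.3 applies. ■

### A.5. Scale invariance bounds the splitting constant

**Proof of Corollary 2** For a function $\chi$ on the torus, let $\mathcal D(\chi)$ be the sum of $(\chi_i-\chi_j)^2$ over edges. If $\sum_iq_i=0$, Cauchy–Schwarz in Fourier space gives

$$q^\top Cq\gtrsim\beta\,(q\cdot\chi)^2/\mathcal D(\chi). \tag{A.2}$$

For $0\le\chi\le1$, take $h=\chi-p\cdot\chi$ and $q=p\odot h$. Then $q\cdot\chi=\operatorname{Var}_p(\chi)$. It suffices to find $\chi$ with $\operatorname{Var}_p(\chi)\gtrsim t$ and $\mathcal D(\chi)\lesssim1$.

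Let $Q_j$ be the largest $p$-mass of a sup-norm ball of radius $2^j-1$. Then $Q_0=1-t$ and $Q_{j+1}\le9Q_j$. Let $j$ be the last index with $Q_j\le1-t/2$, so that $Q_{j+1}>\frac12$.

If $j=0$, let $\chi$ be the indicator of the heaviest site. Otherwise, let $\chi=1$ on the heaviest ball of radius $2^{j-1}-1$, and let it decay linearly to zero at distance $2^j$ from the centre. It varies by $O(2^{-j})$ on $O(4^j)$ edges, so $\mathcal D(\chi)\lesssim1$. In both cases,

$$\operatorname{Var}_p(\chi)\ge p(\chi=1)\,p(\chi=0)\ge\frac1{162}\cdot\frac t2 .\qquad■$$

**An example** Let $L$ be the graph Laplacian of the torus. Let $\varphi$ be a centred Gaussian field of unit variance with covariance proportional to $(L+N^{-2})^{-1}$. This matrix has non-negative entries and a diagonal of order $\log N$. So $\varphi$ is associated, and its spectrum is of order $1/(|k|^2\log D)$. For $V=1+\tanh\varphi$, the first Hermite term gives $C\succeq c\operatorname{Cov}(\varphi)$, and $\Delta_{ij}\le\mathbb E(\varphi_i-\varphi_j)^2$. Hence $V$ is scale-invariant with $\beta\asymp1/\log D$.

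**The cascade** Descend the tree through the heavier child, and stop at the first block with $p(B)\le1-t/2$. Then $p(B)>\frac14$. With $h=\mathbf 1_B-p(B)$, the coefficient of $\xi_B$ in $\sum_ip_ih_iV_i$ is $a_\ell\,p(B)(1-p(B))\ge a_\ell t/8$. Thus $\delta\ge\min_\ell a_\ell^2/64$.

### A.6. From one filter to all

**Lemma 8 (Optimisation from a subspace)** *There is a constant $c_0$ with the following property. Let $\varepsilon\le c\gamma$, and let $U$ be a subspace of dimension at most $d$ within distance $c_0\sqrt\gamma$ of some $e_j$. In time $(K/\gamma)^d\operatorname{poly}(n)$ we can compute a list of vectors that all satisfy (A.1). The list recovers every $e_j$ within distance $c_0\sqrt\gamma$ of $U$.*

**Proof** Take a $c_0\sqrt\gamma$-net of the unit sphere of $U$. Keep the points whose loss is within $\phi_-\gamma t_0/8$ of the best one. From each, run gradient ascent on the full sphere until the gradient is at most $\varepsilon$.

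Each $e_j$ near $U$ has a net point within $3c_0\sqrt\gamma$. By Lemma 7(c), its loss is at least $\mathcal L^*-O(c_0^2\gamma)-\varepsilon$, and no point has loss above $\mathcal L^*+\varepsilon$. For small $c_0$ and $c$, this point is kept. Moreover, all kept points and their iterates have $\mathcal L\ge\mathcal L^*-\phi_-\gamma t_0/4$, and hence $t\le t_0$. The steps are too short to change cap, so (A.1) completes the proof. ■

**Proof of Theorem 3** Assume $(d,\gamma)$-connectedness and $\varepsilon\le c\gamma^{5/2}$.

*Propagation.* Suppose that we hold $w$ with $\|w\pm e_i\|\lesssim\varepsilon/\gamma$. Set $\tau=\varepsilon^{-1/3}$ and compare

$$\hat W=\hat{\mathbb E}\big[\min\{(w\cdot z)^2,\tau\}\,zz^\top\big]\qquad\text{with}\qquad W=\mathbb E[s_i^2ss^\top].$$

Sampling costs $\tau\varepsilon$ by Lemma 6, truncation costs $O(\tau^{-2})$, and the error in $w$ costs $O(\varepsilon/\gamma)$. Hence $e:=\|\hat W-W\|\le c'\gamma^{3/2}$, with $c'$ as small as we wish.

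The matrix $W$ is diagonal, with $W_{ll}=1+C_{11}-\Delta_{il}/2$ for $l\ne i$. If $i\to j$ and $j\neq i$, at most $d$ of its entries exceed $W_{jj}-\gamma/2$. Let $U$ be the top $d$-dimensional eigenspace of $\hat W$. On $U^\perp$, the eigenvalues of $\hat W$ are at most $W_{jj}-\gamma/2+e$. Since $\|(\hat W-W_{jj})e_j\|\le e$,

$$\operatorname{dist}(e_j,U)\le\frac{e}{\gamma/2-e}\le c_0\sqrt\gamma .$$

Lemma 8 now recovers every such $j$, again with error $O(\varepsilon/\gamma)$ and the same constant. We discard duplicates and continue. Strong connectivity gives all sources, and the uniformity in Lemma 6 lets us reuse the data.

*The first filter in part 1.* By assumption, some $e_i$ lies in the top $d$-dimensional eigenspace of $H=A^\top A$. Let $P$ project onto this space. In our rotated coordinates, $\hat\Sigma$ becomes $\hat H=QHQ$ with $Q=\hat S^{1/2}$. Let $\hat P_\perp$ project onto its bottom $D-d$ eigenvectors. From $Q=\hat HQ^{-1}H^{-1}$ we get

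$$\|\hat P_\perp QP\|\le(1+O(\varepsilon))(1-\rho)\,\|\hat P_\perp Q^{-1}P\|.$$

Since $Q^{\pm1}=I+O(\varepsilon)$, it follows that $\|\hat P_\perp P\|\lesssim\varepsilon/\rho$. Lemma 8 therefore applies to the empirical principal subspace.

*Part 2.* Apply (A.2) with $q=e_i-e_l$ and $\chi=\log(1+\min\{|\cdot-i|,|l-i|\})$. Here $\mathcal D(\chi)\lesssim\log(1+|l-i|)$, so $\Delta_{il}\gtrsim\beta\log(1+|l-i|)$. With $\gamma=c\beta$ and $d=O(1)$, each site thus has arrows to its neighbours. Part 2 of Theorem 1 supplies the first filter. ■

## Appendix B. The threshold of the cascade model

We write $P_B$ for the coordinate projector onto a block $B$, and $\omega=V-1$.

### B.1. Cumulants of Haar-rotated tensors

For a tensor $A$, fix the index on one leg and sum the absolute values of the entries over all other indices. Let $\|A\|_{\rm row}$ be the largest such sum.

**Lemma 9** *Let $A_0,\dots,A_r$ be tensors over $\mathbb R^D$ of orders $2m_j\geq 2$. Put $M=\sum_jm_j$ and assume $D\ge2M^2$. The Euclidean norm of the joint cumulant tensor satisfies*

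$$\big\|\operatorname{cum}\big(O^{\otimes2m_0}A_0,\dots,O^{\otimes2m_r}A_r\big)\big\|\le2(2M)^MM^{2r}D^{1-M/2}\prod_j\|A_j\|_{\rm row}.$$

**Proof** For a pairing $\pi$ of the $2M$ legs, let $\mathbf e_\pi$ be the tensor equal to 1 when paired indices agree, and 0 otherwise. Its norm is $D^{M/2}$. Order the pairs by their smaller legs. For a pair $P$, let $\mathcal J_P$ be the sum of the transpositions of its smaller leg with the legs of earlier pairs. The orthogonal Weingarten formula reads

$$\mathbb E\,O^{\otimes2M}A=\sum_\pi\langle\mathbf e_\pi,A\rangle\prod_{P\in\pi}(D+\mathcal J_P)^{-1}\mathbf e_\pi .$$

Indeed, the left side is the projection of $A$ onto the span of the $\mathbf e_\pi$. Their Gram matrix commutes with permutations of the legs and maps $\pi$ to $\prod_P(D+\mathcal J_P)\pi$ [27, Proposition 3]. Inverting it gives the formula.

Take $A=\bigotimes_jA_j$ and expand each inverse as a geometric series. A term of the expansion, which we call a diagram, consists of a pairing and a word of transpositions for each pair. A diagram with $l$ transpositions has coefficient $(-1)^lD^{-M-l}$. For a given pairing, there are at most $M^{2l}$ such diagrams.

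Link $j$ and $j'$ if a pair or a transposition joins legs of $A_j$ and $A_{j'}$. A diagram restricts to a diagram on each connected component, and its value is the tensor product of their values. Conversely, diagrams on disjoint sets of tensors combine in exactly one way, because the order of the pairs is inherited. By the moment–cumulant formula, the joint cumulant is the sum of the connected diagrams.

Suppose that the pairing alone has $u$ components. In each, keep only the index constraints along a spanning tree, and sum absolute values from the leaves to the root. This gives $|\langle\mathbf e_\pi,A\rangle|\le D^u\prod_j\|A_j\|_{\rm row}$. A connected diagram needs $l\ge u-1$, and

$$D^u\sum_{l\ge u-1}(M^2/D)^l\le2DM^{2r}.$$

Summing over at most $(2M)^M$ pairings proves the claim. ■

### B.2. Low-degree polynomials fail below the threshold

We use Theorem 2.2 of [24] in generating-function form. Let $Y=X+Z$, where $Z$ is standard Gaussian and independent of $(X,\tau)$. Expand $\mathbb E[\tau e^{y\cdot X}]/\mathbb E[e^{y\cdot X}]=\sum_\alpha c_\alpha y^\alpha$ as a formal series. Then every polynomial $F$ of degree at most $q$ satisfies

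$$\mathbb E[\tau F(Y)]\le\big(\mathbb EF(Y)^2\big)^{1/2}\Big(\sum_{|\alpha|\le q}\alpha!\,c_\alpha^2\Big)^{1/2}. \tag{B.1}$$

The theorem is stated for $\tau$ a function of $X$, and replacing $\tau$ by $\mathbb E[\tau|X]$ gives this form. By Cauchy–Schwarz it extends to tensor-valued $\tau$ and $F$. We call the last factor the Fock norm. A homogeneous polynomial $\langle\mathcal T,y^{\otimes q}\rangle$ has Fock norm at most $\sqrt{q!}\,\|\mathcal T\|$.

**Proof of Theorem 4** Put $\theta=\sqrt{n/n_*}$, $\Gamma=(8k)^6$ and $\kappa=(8k)^{13}J\theta$. We may assume $\kappa\le1$, since otherwise the bound is trivial.

*Revealing some levels.* Call level $\ell$ *hidden* if $a_\ell2^\ell\le\sqrt D/\Gamma$, and *revealed* otherwise. Condition on the signs of the revealed levels in all samples. These are independent of $O$. Call $(\ell,m)$ *admissible* if $\ell$ is revealed and $m=1$, or if $\ell$ is hidden and $m\ge2$.

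By (5), a revealed level has $\sqrt n\,a_\ell/\sqrt D\le\Gamma\theta$, and a hidden level has $\sqrt n\,a_\ell^22^\ell/D\le\theta$. So every admissible pair satisfies

$$\sqrt n\;a_\ell^m\,2^{\ell(m-1)}D^{-m/2}\le\theta\,\Gamma^{2-m}. \tag{B.2}$$

*The generating function.* Since $|\omega_i|\le\frac12$, we can write $\sqrt2\,x^\mu=X^\mu+Z^\mu$, where $X^\mu$ is conditionally Gaussian with covariance $I+2O\operatorname{Diag}(\omega^\mu)O^\top$. Averaging over the hidden signs gives $\mathbb E[e^{y\cdot X}|O]=e^{\|y\|^2/2+H}$, with

$$H=\sum_{\mu,\ell}\ \sum_{|B|=2^\ell}\Lambda_{\mu,B}\Big(a_\ell\sum_{i\in B}(o_i\cdot y_\mu)^2\Big).$$

Here $\Lambda_{\mu,B}(u)=\log\cosh u$ on hidden levels, and $\Lambda_{\mu,B}(u)=\xi_B^\mu u$ on revealed levels. In both cases the Taylor coefficients $c_{\mu,B,m}$ have modulus at most 1. Thus $H$ is a sum, over $\mu$ and admissible $(\ell,m)$, of the terms $\langle O^{\otimes2m}A_{\mu,\ell,m},y_\mu^{\otimes2m}\rangle$, where

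$$A_{\mu,\ell,m}=a_\ell^m\sum_{|B|=2^\ell}c_{\mu,B,m}P_B^{\otimes m},\qquad\|A_{\mu,\ell,m}\|_{\rm row}\le a_\ell^m2^{\ell(m-1)} .$$

Let $T=\sum_io_i^{\otimes4}=O^{\otimes4}A_0$, where $A_0=\sum_ie_i^{\otimes4}$ has row norm 1. For $\tau=T-\mathbb ET$, the series in (B.1) is

$$\frac{\mathbb E[\tau e^H]}{\mathbb E[e^H]}=\sum_{r\ge1}\frac1{r!}\operatorname{cum}(T,\underbrace{H,\dots,H}_{r}).$$

*Its Fock norm up to degree $4k$.* Fix admissible pairs $(\ell_j,m_j)_{j\le r}$ with $M'=\sum_jm_j\le2k$. Different tuples $(\mu_1,\dots,\mu_r)$ occupy disjoint entries of the coefficient tensor, so summing over them costs a factor $n^{r/2}$. Apply Lemma 9 with $M=M'+2\le\min\{3M',4k\}$. The Fock norm of this contribution is at most

$$\sqrt{(2M')!}\cdot2(2M)^MM^{2r}\prod_{j=1}^r\Big(\sqrt n\,a_{\ell_j}^{m_j}2^{\ell_j(m_j-1)}D^{-m_j/2}\Big).$$

The prefactor is at most $\Gamma^{M'}$. By (B.2), the whole expression is at most $(\Gamma^2\theta)^r$. Each pair $(\ell_j,m_j)$ has at most $2k(J+1)$ values, and $2k(J+1)\Gamma^2\theta\le\kappa$. The total Fock norm is therefore at most $e^\kappa-1\le2\kappa$.

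Apply (B.1) to $F=\hat w^{\otimes4}$, and average over the revealed signs using Jensen's inequality. This gives $\mathbb E\langle\hat w^{\otimes4},T-\mathbb ET\rangle\le2\kappa(\mathbb E\|\hat w\|^8)^{1/2}$. Finally, $\langle\hat w^{\otimes4},\mathbb ET\rangle=3\|\hat w\|^4/(D+2)$. ■

### B.3. PCA on $xx^\top$ succeeds above the threshold

We now prove Theorem 5. Constants may depend on $\eta$. The algorithm is rotation equivariant, so we take $O=I$.

**The lifted covariance** Let $\mathsf H$ be the space of symmetric matrices with the Frobenius inner product, and let $\Pi_{\rm d}$ project onto the diagonal ones. Put $X=ss^\top-I$ and $\mathcal C=\mathbb E[X\otimes X]$. We write $\hat{\mathcal C}$ for its empirical version, and $\|N\|_{\mathcal C}^2=\langle N,\mathcal CN\rangle$. A direct computation gives

$$\mathcal CN=\operatorname{Diag}(C\operatorname{diag}N)+2(\mathbf 1\mathbf 1^\top+C)\odot N. \tag{B.3}$$

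Off the diagonal, the eigenvalues are $2+2C_{ij}$. Diagonal matrices that are constant on blocks of level $\ell$, and sum to zero on blocks of level $\ell+1$, have eigenvalue

$$\lambda_\ell=2+2C_{11}+\sum_{j\le\ell}2^ja_j^2\asymp2^{(1-\eta)\ell}.$$

In particular, $\|\mathcal C\|_F\lesssim D$, $\operatorname{tr}(\mathcal C\Pi_{\rm d})\lesssim D$ and $\|C\|_F^2\le\|C\|\operatorname{tr}C\lesssim D^{2-\eta}$.

Choose $d=2^{\ell_*}\asymp D^{1/(2-\eta)}$, and put $r=D/d$ and $\lambda=\lambda_{\ell_*}$. Then $r\asymp\lambda$ and $r\le d$ for large $D$. Let $\mathsf H_*$ be the span of the $r$ matrices $P_B$ with $|B|=d$, and let $\Pi$ project onto it. We have $\mathcal C\succeq\lambda$ on $\mathsf H_*$ and $\mathcal C\preceq\varrho\lambda$ on its complement, for a constant $\varrho<1$.

We use $O(\log D)$ independent batches. From now on, $n=d^2/\zeta^2$ is the size of one batch, with $\zeta=\log^{-K_0}D$ and $K_0$ large. Thus $\sqrt{D/n}=\zeta\sqrt{r/d}$. The symbol $\lessapprox$ denotes a bound that holds with probability $1-D^{-\omega(1)}$, up to a power of $\log D$ independent of $K_0$.

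**Sampling errors** The variable $\langle N,X\rangle$ is the Rademacher sum $\omega\cdot\operatorname{diag}N$ plus a conditionally Gaussian chaos of order two. Its sub-exponential norm is therefore $O(\|N\|_{\mathcal C})$. Write $\hat{\mathcal C}=\mathcal C^{1/2}(I+\Xi)\mathcal C^{1/2}$. For a fixed matrix $N$, and fixed operators $\mathcal A$ and $U$ with $\|U\|\lesssim1$ and $\operatorname{rank}U\le k\le n$,

$$\|\mathcal A\,\Xi\,U\|\lessapprox\frac{\|\mathcal A\|_F+\sqrt k\,\|\mathcal A\|}{\sqrt n},\qquad\|(\hat{\mathcal C}-\mathcal C)N\|\lessapprox\sqrt{\frac Dn}\,\|N\|_{\mathcal C}. \tag{B.4}$$

Both bounds follow from the matrix Bernstein inequality [25] after truncation. In the first, the summands have matrix variance $O(\|\mathcal A\|_F^2+k\|\mathcal A\|^2)$ and norm $\lessapprox\sqrt k\|\mathcal A\|_F$. In the second, they have variance $O(D\|N\|_{\mathcal C}^2)$ and norm $\lessapprox D\|N\|_{\mathcal C}$.

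**Step 1: a rough principal subspace** Take $m=\lceil\zeta n\rceil$ samples and set $N(v)=m^{-1/2}\sum_\mu v_\mu X^\mu$. Write $N(v)=\mathcal C^{1/2}\mathsf Xv$. By (B.4), the $D$ singular values of $\Pi_{\rm d}\mathsf X$ are $1+o(1)$. The matrix Chernoff bound gives $\|\mathsf X\|\lessapprox1+D/\sqrt m$, and hence $\|\mathcal C(I-\Pi_{\rm d})\mathsf X\|=o(\lambda)$.

On a fresh batch, (B.4) gives $\langle N(v),\hat{\mathcal C}N(v)\rangle=(1+o(1))\|\mathcal C\mathsf Xv\|^2$ for all $v$. Unit vectors in the top $r$-dimensional eigenspace of this quadratic form therefore satisfy

$$\|\mathcal C\mathsf Xv\|\ge(1-o(1))\lambda,\qquad\|\Pi^\perp\mathcal C\mathsf Xv\|\le(\varrho+o(1))\lambda .$$

Let $\mathcal N$ be the image of this eigenspace under $N(\cdot)$. Then $\mathcal C^{1/2}\mathcal N$ is the graph of a linear map $\Gamma:\mathsf H_*\to\mathsf H_*^\perp$ with $\|\Gamma\|\lesssim1$.

**Step 2: refining the subspace** Replace $\mathcal N$ by $\hat{\mathcal C}\mathcal N$ a total of $K\log D$ times, using fresh batches. With $U=\Pi+\Gamma$, one step gives

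$$\Gamma^+=\mathcal C\,(\Gamma+\Pi^\perp\Xi U)\,(\Pi+\Pi\Xi U)^{-1}\mathcal C^{-1},$$

where the inverses act on $\mathsf H_*$. Since $\|\Pi\Xi U\|=o(1)$, every function $\mathcal A$ of $\mathcal C$ satisfies

$$\|\mathcal A\Gamma^+\|\le(\varrho+o(1))\|\mathcal A\Gamma\|+2\,\|\lambda^{-1}\mathcal A\mathcal C\Pi^\perp\,\Xi\,U\|.$$

For $\mathcal A=I$ the last term is $\lessapprox\zeta$, so $\Gamma$ stays bounded.

Now take $\mathcal A=(\mathcal C-2)\mathcal C^{-1/2}$. The operator $\lambda^{-1}\mathcal A\mathcal C\Pi^\perp$ has norm at most $\sqrt\lambda$, and $r\lambda\lesssim D$. Its squared Frobenius norm is $O(D+\|C\|_F^2/\lambda^2)=O(D)$. After the last iteration we thus have $\|\mathcal A\Gamma\|\lessapprox\sqrt{D/n}$.

Parametrise $\mathcal N$ by $N_M=\mathcal C^{-1/2}U\mathcal A^{-1}M$, for $M\in\mathsf H_*$. Note that $\|\mathcal A^{-1}\Pi\|\lesssim\lambda^{-1/2}$. Given $N_M$ and a fresh batch, we can compute

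$$\hat Z(M):=(\hat{\mathcal C}-2)N_M=M+\mathcal EM+\mathcal C^{1/2}\,\Xi\,U\mathcal A^{-1}M, \tag{B.5}$$

where $\mathcal E=\mathcal A\Gamma\mathcal A^{-1}$ has norm $\lessapprox\zeta/\sqrt d$. By (B.4), for fixed $M$,

$$\|\hat Z(M)-M\|+\|\Pi_{\rm d}(\hat Z(M)-M)\|_F\lessapprox\zeta\,\|M\|_F/\sqrt d . \tag{B.6}$$

**Step 3: separating the blocks** Let $W$ be a fixed symmetric matrix with $\|W\|\lessapprox\sqrt r$. Suppose that $\Pi_{\rm d}W=\sum_Bg_BP_B+W_0$, with $|g_B|\lessapprox1$ and $\|W_0\|_F\lessapprox\zeta\sqrt r$. Compute $\hat Z$ and $\hat Z'$ on two fresh batches. We claim that the bilinear form

$$(M,M')\mapsto\operatorname{tr}\big(\hat Z(M)\,W\,\hat Z'(M')\big) \tag{B.7}$$

equals $\operatorname{Diag}(g_B)$ in the basis $P_B/\sqrt d$, up to an error $\lessapprox\zeta$ in operator norm.

Define $\mathcal M$ by $\langle N,\mathcal MN'\rangle=\operatorname{tr}(NWN')$, so that $\|\mathcal M\|\lessapprox\sqrt r$. Substitute (B.5) and sort the terms by their number of factors $\Xi$.

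- *No factor.* The operator $\Pi\mathcal M\Pi$ is diagonal in our basis. Its entries differ from $g_B$ by at most $\|W_0\|_F/\sqrt d\lessapprox\zeta$. Also $\|\mathcal M\mathcal E\|\lessapprox\zeta$.
- *One factor.* We have $\|\Pi_{\rm d}\mathcal M\Pi\|\le\max_B|g_B|+\|W_0\|_F/\sqrt d\lessapprox1$. Since $\mathcal C$ is bounded off the diagonal, $\|\mathcal C^{1/2}\mathcal M(\Pi+\mathcal E)\|\lessapprox\sqrt D$. This operator has rank at most $r$. By (B.4), these terms are $\lessapprox\sqrt{Dr/(n\lambda)}\lesssim\zeta$.
- *Two factors.* The operator $\mathcal B=\mathcal C^{1/2}\mathcal M\mathcal C^{1/2}$ has $\|\mathcal B\|_F\le\|\mathcal M\|\|\mathcal C\|_F\lessapprox D\sqrt r$. It also has $\|\mathcal B\|\lessapprox D$. Indeed, $\|\Pi_{\rm d}\mathcal B\Pi_{\rm d}\|\lesssim\sum_i|W_{ii}|\lessapprox D$, and its other blocks have norm $\lessapprox\sqrt{Dr}$. Applying (B.4) twice, this term is $\lessapprox Dr/(n\lambda)\lesssim\zeta$.

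This proves the claim.

First take $W=I$. After symmetrisation, (B.7) gives an inner product on $\mathcal N$ that agrees with $\langle M,M'\rangle$ up to an error $\lessapprox\zeta$. Draw a standard Gaussian element $N_M$ for this inner product. Then $M=\sum_Bg_BP_B/\sqrt d$, where $g$ is Gaussian with covariance $I+o(1)$. By (B.6), the matrix $W=\sqrt d\,\hat Z(M)$ satisfies the hypotheses of the claim.

Compute the symmetrised form (B.7) for this $W$, and accept the trial if its two largest eigenvalues differ by at least $\frac12$. The top eigenvector $M_1$ of an accepted trial is within $\lessapprox\zeta$ of some $\pm P_B/\sqrt d$ in Frobenius norm. Elements of $\mathsf H_*$ satisfy $\|M\|\le\|M\|_F/\sqrt d$. On a fresh batch, (B.6) therefore gives

$$\big\|\sqrt d\,\hat Z(M_1)\mp P_B\big\|=o(1),$$

and we round this matrix to a projector of rank $d$.

Each $B$ is found with probability at least $D^{-K}$ per trial. To see this, write $g=g'+g''$ with independent Gaussian vectors and $g'\sim\mathcal N(0,I/2)$. It suffices that $g'_B$ exceed a large multiple of $\sqrt{\log D}$, while all other entries of $g'$ and $g''$ are $O(\sqrt{\log D})$. Polynomially many trials, which can share the same batches, thus find all $r$ blocks.

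**Step 4: halving a block** Fix a small constant $\zeta_0$, and then a large power of two $b_0$. Let $B$ have size $b=2^\ell\in(b_0,d]$ and children $B'$ and $B''$. Suppose that we know a projector within $\zeta_0$ of $P_B$. We show how to obtain the same for its children.

Let $Q_0:\mathbb R^b\to\mathbb R^D$ be the coordinate embedding of $B$. Some isometry $Q$ onto the range of our projector satisfies $\|Q-Q_0\|\lesssim\zeta_0$. The procedure below does not depend on which isometry is used.

A symmetric matrix $F$ of rank at most $2b$ has $\|\operatorname{diag}F\|_1\le\sqrt{2b}\,\|F\|_F$. Hence

$$\|F\|_{\mathcal C}^2\lesssim\Big(1+\sum_ja_j^2\min\{2^j,2b\}\Big)\|F\|_F^2\lesssim\lambda_\ell\|F\|_F^2 . \tag{B.8}$$

On symmetric $b\times b$ matrices, consider the quadratic form $S\mapsto\langle QSQ^\top,\hat{\mathcal C}\,QSQ^\top\rangle$. By (B.8), and by (B.4) with $k=b^2\le\zeta^2n$, it is within $O(\zeta_0\lambda_\ell)$ of the population form for $Q_0$. The second eigenvector of the latter is $(P_{B'}-P_{B''})/\sqrt b$, and its eigenvalue $\lambda_{\ell-1}$ is separated from the others by $\Omega(\lambda_\ell)$. The empirical second eigenvector $S$ is thus within $O(\zeta_0)$ of it, up to exchanging the children.

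Clip the eigenvalues of $(I+\sqrt b\,S)/2$ to $[0,1]$, and conjugate by $Q$ to obtain a matrix $N$. Then $F=N-P_{B'}$ has rank at most $2b$, $\|F\|\le1$ and $\|F\|_F\lesssim\zeta_0\sqrt b$. Consequently,

$$\|C\operatorname{diag}F\|_\infty\lesssim\sum_ja_j^2\min\{2^j,\zeta_0b\}\lesssim\zeta_0^{1-\eta}\lambda_\ell .$$

The entries of $C\mathbf 1_{B'}$ on $B'$ exceed all the others by at least $a_{\ell-1}^22^{\ell-1}\gtrsim\lambda_\ell$. For small $\zeta_0$, the top $b/2$ eigenvectors of $\operatorname{Diag}(C\operatorname{diag}N)$ therefore span exactly the coordinates in $B'$, with a gap $\Omega(\lambda_\ell)$.

The second term of (B.3) has norm $O(1)$, by Schur's bound for entrywise products with a positive semidefinite matrix. On a fresh batch, (B.4) and (B.8) give

$$\|(\hat{\mathcal C}-\mathcal C)N\|\lessapprox\sqrt{Db\lambda_\ell/n}\lesssim\zeta\lambda_\ell .$$

The top spectral projector of $\hat{\mathcal C}N$ of rank $b/2$ is thus within $O(1/\lambda_\ell)+o(1)\le\zeta_0$ of $P_{B'}$, provided $b_0$ is large. Using $-S$ gives $P_{B''}$. All blocks of one level share the same two batches.

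**Step 5: the last constant dimensions** Every $e_i$ now lies within $\zeta_0$ of a known subspace of dimension $b_0$. Since $\Delta_{ij}\ge2a_0^2\asymp1$, Lemma 8 applies to each of these subspaces on one last batch, provided $\zeta_0$ is small. It recovers all $D$ sources to accuracy $O(\sqrt{D/n})=o(1)$. In total we have used $O(n\log D)\le D^{2/(2-\eta)}\log^KD$ samples. ■
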